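\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\alg}{\texttt{Exp4-Replay}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\anc}{\pi^{\circ}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Online learning in adversarial MDPs with switching transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Markov decision processes with adversarial losses, bandit feedback, and an
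unknown transition kernel that changes $L$ times, at \emph{unknown} moments. Relearning the
kernel after each change costs order $\sqrt{LT}$ over $T$ episodes, and methods that tolerate
arbitrary changes have regret exponential in the horizon. We show that, against the best fixed
policy, the price of the changes is only \emph{additive}. With $S$ states, $A$ actions and
horizon $H$, our algorithm has expected regret
$\tO\bigl(H\sqrt{S^3AT}+HS^2A(L+1)\bigr)$, without knowing $L$. The same algorithm pays
additively for corrupted transitions, and has regret of order $\sqrt{(1+V)T}$ when the kernel
drifts by a total amount $V$. The rate $\sqrt T+L$ is optimal up to logarithms among bounds
polynomial in the size of the problem. The algorithm takes time exponential in $S$, and we show
that a polynomial-time algorithm with the same guarantee would solve learning parity with noise.
\end{abstract}

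\section{INTRODUCTION}

In an adversarial Markov decision process (MDP), a learner repeatedly picks a policy, follows it
for one episode, and sees the losses along its own trajectory. The losses may change arbitrarily
between episodes, and the aim is to do as well as the best fixed policy
\citep{evendar2009,zimin2013}. Two extreme assumptions on the unknown dynamics are well
understood. If the transition kernel never changes, regret of order $\sqrt T$ is attainable with
polynomial dependence on the size of the MDP \citep{jin2020}, and the optimal leading term
$H\sqrt{SAT}$ was recently reached through the work of \citet{kulkarni2026}, \citet{li2026} and
\citet{zhang2026}. If the kernel can change in every episode, the regret can grow linearly for a
number of episodes exponential in the horizon $H$ \citep{tian2021,liu2022}.

Many problems lie between these extremes. A network is occasionally reconfigured, or an opponent
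whose actions are hidden revises its strategy from time to time. The dynamics are then stable for
a while, but the learner is not told when they change, and no single kernel describes the whole
interaction. This paper asks what such changes cost: \emph{if the kernel changes $L$ times, what
is the best regret that is polynomial in the size of the MDP?}

Existing results leave this question open. \citet{jin2023} obtain regret of order $\sqrt T+C$,
where $C$ is the total distance of the kernels from one fixed kernel. A single change halfway
through can make $C$ linear in $T$. \citet{schlisselberg2026} let the kernel change freely in a
few layers, at a price exponential in the number of those layers. In non-stationary reinforcement
learning, \citet{wei2021} obtain the rate $\min\{\sqrt{LT},\,V^{1/3}T^{2/3}+\sqrt T\}$, where $V$
is the total variation of the environment. Their guarantee holds against a changing comparator,
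for which it is optimal. However, their $L$ and $V$ also count the changes in the losses, so the
guarantee is vacuous for adversarial losses. To our knowledge, no better polynomial guarantee in
terms of $L$ or $V$ was known against a fixed comparator, even when the losses change only
together with the kernel.

Our main result is that the answer is $\sqrt T+L$. We give an algorithm, \alg, whose regret is
\[
 \tO\Bigl(H\sqrt{S^3AT}+HS^2A\,(1+L+C)\Bigr)
\]
whenever the kernels are within total distance $C$ of some sequence with $L$ changes. It needs
neither $L$ nor $C$. Thus $\sqrt T$ arbitrary changes leave the $\sqrt T$ rate intact, where
relearning the kernel would give $T^{3/4}$. For drifting kernels, the bound gives the rate
$\sqrt{(1+V)T}$. The result has two costs. Its polynomial factors are larger than those known for
a fixed kernel, and the algorithm keeps a weight for every deterministic policy. Some
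inefficiency appears unavoidable: if learning parity with noise is hard, no polynomial-time
algorithm improves on the exponent in $T^{3/4}$ when $L=\sqrt T$.

An additive price means that the learner cannot afford to estimate any of the kernels
accurately. In particular, it never knows the probability with which it observes a given loss.
Our algorithm estimates the values of policies directly, from short blocks of episodes. It splits
each value into nonnegative pieces, of which the $k$-th has size about $2^{-k}$ and can be
estimated from about $2^k$ episodes. A change spoils about $2^k$ possible blocks of scale $k$, so
it costs the same amount at every scale. Inside a block, the learner concentrates on the policies
that it cannot yet evaluate. It does so without altering the marginal law of the policy it plays,
so this exploration has no direct cost.

Several ingredients come from earlier work. The outer algorithm is exponential weights over
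policies, as in \texttt{Exp4} \citep{auer2002}. It was applied to changing dynamics by
\citet{abbasi2013} and \citet{liu2022}, who assume that the kernel or the opponent's policy is
revealed after each episode. Estimating losses without estimating their observation
probabilities, at the price of a small downward bias, is the principle of geometric resampling
\citep{neu2013}, which \citet{kocak2016} applied to probabilities that change in every round. We
obtain the same form of bias from the block averages used by \citet{esposito2022}. Evaluating a
policy from queues of recorded transitions is due to \citet{mandel2016}. Our rule for stopping
simulated trajectories is related to the known states of \citet{kearns2002} and to internal
diffusion-limited aggregation \citep{lawler1992}. Sampling the terms of a telescoping sum at
random is the debiasing method of \citet{rhee2015}.

\section{PROBLEM DEFINITION}

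The state space $\cS$ has $S$ elements in total and is divided into layers $\cS_1,\dots,\cS_H$,
with $\cS_1=\{s_1\}$. The action set $\cA$ has $A\ge2$ elements. We write $x=(s,a)$ for a
state--action pair. A kernel $P$ assigns to each pair in layer $h$ a distribution $P(\cdot|x)$ on
layer $h+1$. Pairs in layer $H$ lead to a terminal symbol that is not in $\cS$. Let
$\Pi=\cA^{\cS}$ be the set of deterministic Markov policies.

Before the interaction, an adversary fixes kernels $P_1,\dots,P_T$ and loss functions
$\ell_1,\dots,\ell_T:\cS\times\cA\to[0,1]$. The learner knows only the layers, $\cA$ and $T$.
Episode $t$ proceeds as follows:
\begin{enumerate}
 \item The learner picks a policy $\pi_t\in\Pi$, possibly at random.
 \item A trajectory is generated from $s_1$ according to $\pi_t$ and $P_t$.
 \item The learner sees the trajectory, and incurs and observes $\ell_t(x)$ for each pair $x$ on it.
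\end{enumerate}
Let $q^{P,\pi}(s)$ and $q^{P,\pi}(x)$ be the probabilities that $\pi$ visits $s$ and $x$ under
$P$. The value of $\pi$ in episode $t$ is $J_t(\pi)=\sum_x q^{P_t,\pi}(x)\ell_t(x)$, and the
regret is
\[
 R_T=\E\Bigl[\sum_{t=1}^T J_t(\pi_t)\Bigr]-\min_{\pi\in\Pi}\sum_{t=1}^T J_t(\pi).
\]
A randomized Markov policy is a mixture of elements of $\Pi$, so allowing such comparators does
not change $R_T$.

We measure the distance between kernels by
\[
 \dist(P,P')=\sum_{h=1}^{H-1}\ \max_{x\in\cS_h\times\cA}
 \mathrm{TV}\bigl(P(\cdot|x),P'(\cdot|x)\bigr).
\]
Coupling one transition at a time shows that, for any policy, the laws of the trajectory under
$P$ and $P'$ are within total variation $\dist(P,P')$. We call the environment
\emph{$(L,C)$-switching} if there are reference kernels $\bar P_1,\dots,\bar P_T$ with
\[
 \sum_{t=2}^T\ind{\bar P_t\ne\bar P_{t-1}}\le L
 \qquad\text{and}\qquad
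 \sum_{t=1}^T\dist(P_t,\bar P_t)\le C .
\]
The case $C=0$ is that of $L$ changes, and the case $L=0$ is the model of \citet{jin2023}.

Suppose that the learner draws $\pi_t$ from a distribution $w$. If it knew $P_t$, it could
estimate $J_t(\pi)$ without bias by
\[
 \sum_x \frac{q^{P_t,\pi}(x)}{\sum_{\pi'}w(\pi')\,q^{P_t,\pi'}(x)}\,
 \ind{x\text{ is visited in episode }t}\,\ell_t(x).
\]
Replacing $P_t$ by an estimate from a phase of length $T/L$ gives errors of order $\sqrt{L/T}$
per episode, and hence $\sqrt{LT}$ in total. Another option is to simulate $\pi$ by splicing
together transitions from $n$ nearby episodes. This misses the states of probability below $1/n$,
and each change spoils about $n$ estimates. The resulting bias $T/n+Ln$ is again at least
$\sqrt{LT}$. The next section avoids this trade-off by using all window lengths at once, each for
its own part of the value.

\section{ALGORITHM}

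We build \alg in three steps: a simulation that splits a value into pieces, a block of episodes
that estimates one piece for all policies, and a random schedule of blocks. Let
$b=\lceil\log_2(SAT)\rceil$. For each \emph{scale} $k\in\{0,\dots,b-1\}$, define
\begin{equation}\label{eq:par}
 n_k=2^kSb,\qquad m_k=88SAn_k,\qquad M_k=bm_k,\qquad B_k=7H2^{-k},\qquad
 \rho_k=\frac{4^{-k}}{8M_0}.
\end{equation}
Thus $M_k=2^kM_0$ and $M_0=88S^2Ab^2$. We also set $n_{-1}=0$, and write
$\ip{w}{f}=\sum_\pi w(\pi)f(\pi)$.

\paragraph{The simulation.}
Suppose that every pair $x$ has a list of successor states. The \emph{scale-$k$ simulation} of a
policy $\pi$ starts with all entries unread and sends $2n_k$ particles from $s_1$, one after
another. A particle that moves on from a state $s$ reads the first unread entry in the list of
$(s,\pi(s))$ and goes there.

The first $n_k$ particles are \emph{scouts}. A state is \emph{open} once $b$ scouts have stopped
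at it. A scout moves on from open states and stops at the first state that is not open, if it
meets one. Let $O_n$ be the set of open states after $n$ scouts, so that
$\emptyset=O_0\subseteq O_1\subseteq\cdots$.

The other $n_k$ particles are \emph{probes}. They move in the same way but do not open any
states. The visit of a probe to $s$ is \emph{counted} if its path up to and including $s$ is
contained in $O_{n_k}$ but not in $O_{n_{k-1}}$. The simulation returns
\begin{align*}
 y^\pi(s)&=\text{the fraction of probes with a counted visit to }s,\\
 d^\pi(s)&=\ind{s\in O_{n_k}}\cdot(\text{the number of particles that arrive at }s).
\end{align*}
It reads at most $d^\pi(s)$ entries at $s$. Also, $d^\pi(s)\ge b$ for every $s\in O_{n_k}$, while
$d^\pi(s)=y^\pi(s)=0$ for the other states.

We call the lists \emph{ideal for $P$} if they are infinite, all entries are independent, and the
entries for $x$ have law $P(\cdot|x)$. Let $\mu_k^{P,\pi}(s)\ge0$ be the mean of $y^\pi(s)$ for
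such lists.

\begin{lemma}\label{lem:sim}
Fix $P$ and $\pi$, drop them from the notation, and use ideal lists. Then:
\begin{enumerate}
 \item[(a)] $\sum_{k=0}^{b-1}\mu_k(s)\le q(s)$ for all $s$, and
 $\sum_s\bigl(q(s)-\sum_{k=0}^{b-1}\mu_k(s)\bigr)\le H/T$.
 \item[(b)] $\sum_s\mu_k(s)\le 2H2^{-k}$ for each scale $k$.
 \item[(c)] At scale $k$, $\Prob\bigl[\sum_s y(s)>B_k\bigr]\le2^{-b}$.
 \item[(d)] At scale $k$, $\Prob\bigl[d(s)>11n_kq(s)\text{ for some }s\bigr]\le S2^{-b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the earlier particles, each particle follows a fresh trajectory of $\pi$ until it stops.
Let $e_n$ be the conditional probability, given $O_n$, that a fresh trajectory visits a state
outside $O_n$. The sequence $(e_n)$ is nonincreasing, and $e_n$ is the conditional probability
that scout $n+1$ stops at some state. At most $Sb=n_0$ scouts can stop. Hence
$n\E e_n\le\sum_{i<n}\E e_i\le n_0$, and so $\E e_{n_k}\le2^{-k}$.

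Let $v_n(s)$ be the probability that a fresh trajectory visits $s$ and that its path up to and
including $s$ lies in $O_n$. Then
\[
 \mu_k=v_{n_k}-v_{n_{k-1}},\qquad 0=v_0\le v_n\le q,\qquad
 \sum_s\bigl(q(s)-v_n(s)\bigr)\le H\,\E e_n .
\]
Part (a) follows by telescoping, since $2^{-(b-1)}\le1/T$. Part (b) follows from
$\mu_k\le q-v_{n_{k-1}}$.

Part (c) is trivial for $k=0$. For $k\ge1$, put $n=n_{k-1}$, and let $F\le n_0$ be the number of
the first $n$ scouts that stop. Since $1-e_i/2\le\exp(-e_i/2)$, iterated conditioning gives
$\E\bigl[2^{-F}\exp(\frac12\sum_{i<n}e_i)\bigr]\le1$. Therefore $\E\exp(ne_n/2)\le2^{n_0}$.
Given the scouts, the number $W$ of probes that reach a state outside $O_n$ is binomial with
parameters $2n$ and $e_n$. It follows that
\[
 \E\,(5/4)^W\le\E\exp(ne_n/2)\le2^{n_0}.
\]
As $(5/4)^7>4$, Markov's inequality yields $\Prob[W>7n_0]\le2^{-n_0}\le2^{-b}$. This proves (c),
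because $\sum_sy(s)\le HW/n_k$.

For (d), let $j=\lceil\max\{b,11n_kq(s)\}\rceil$. If $d(s)>11n_kq(s)$, then at least $j$
particles arrive at $s$. Each particle arrives with conditional probability at most $q(s)$, so
this has probability at most $\binom{2n_k}{j}q(s)^j\le(2\mathrm{e}n_kq(s)/j)^j\le2^{-b}$. A union
bound over $s$ finishes the proof.
\end{proof}

\paragraph{A block.}
The learner fills the lists with transitions that it observes. We say that finite lists
\emph{serve} $\pi$ if the simulation of $\pi$ does not run out of entries and, for every $s$, the
list of $(s,\pi(s))$ has at least $d^\pi(s)$ entries. The learner can check this condition. Once
it holds, appending entries changes neither the condition nor $y^\pi$.

A \emph{block of scale $k$} takes a distribution $w$ on $\Pi$ with full support and lasts $2M_k$
episodes.
\begin{enumerate}
 \item Draw an \emph{anchor} $\anc\sim w$. Set $\Gamma_0=\Pi$ and empty all lists.
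 \item \emph{Preparation.} For each stage $r=1,\dots,b$, play $m_k$ policies drawn independently
 from $w(\cdot\,|\,\Gamma_{r-1})$, and append every observed transition to the list of its pair.
 Then split $\Gamma_{r-1}$ into the policies that are served and those that are not. Let
 $\Gamma_r$ be the part containing $\anc$.
 \item \emph{Evaluation.} In each of $M_k$ further episodes, pick one of the $M_k$ preparation
 episodes independently and uniformly, and play its policy again. Leave the lists unchanged. Let
 $\hat\ell(x)$ be the average of the losses observed at $x$ in these episodes, or $0$ if there
 are none.
 \item Put $Y(\pi)=\sum_sy^\pi(s)\hat\ell(s,\pi(s))$ if $\pi$ is served and
 $\sum_sy^\pi(s)\le B_k$, and $Y(\pi)=0$ otherwise. Return
 \begin{equation}\label{eq:X}
  X(\pi)=\frac{\ind{\pi\in\Gamma_b}}{w(\Gamma_b)}\,Y(\pi)\qquad(\pi\in\Pi).
 \end{equation}
\end{enumerate}
A group of unserved policies with small weight rarely contains the anchor, but when it does, it
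gets a whole stage to itself. The only probability that \eqref{eq:X} divides by is known to the
learner. For this reason, the next lemma needs no assumption on the kernels.

\begin{lemma}\label{lem:anchor}
For arbitrary kernels and losses, a block of scale $k$ has the following properties.
\begin{enumerate}
 \item[(a)] The policy played in each episode has marginal law $w$.
 \item[(b)] $\E X(\pi)=\E[Y(\pi)\mid\anc=\pi]\in[0,B_k]$ for every $\pi$.
 \item[(c)] $\ip{w}{X}\le B_k$ always, and $\E\ip{w}{X^2}\le bB_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the \emph{record} consist of the policies played, the feedback received and the sets
$\Gamma_r$ formed so far. The anchor influences the record only through the part that is kept at
each split. By induction,
\begin{equation}\label{eq:post}
 \text{given the record, $\anc$ has law $w(\cdot\,|\,\Gamma)$, where $\Gamma$ is the latest set formed.}
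\end{equation}
So each preparation policy has the same marginal law as $\anc$. The evaluation policies are
uniform picks among these, which proves (a).

Since $Y(\pi)$ is a function of the final record, \eqref{eq:post} gives
$\E[\ind{\anc=\pi}Y(\pi)]=w(\pi)\E X(\pi)$. Together with $0\le Y\le B_k$, this proves (b). The
first claim in (c) also follows from $Y\le B_k$.

Let $U_r$ be the event that $\anc$ is not served after stage $r$, and let $U_0$ be the sure
event. By \eqref{eq:post}, a part $\Gamma'$ of $\Gamma_{r-1}$ is kept with conditional
probability $w(\Gamma')/w(\Gamma_{r-1})$. Hence each of
\[
 \E\frac{\mathbf 1_{U_r}}{w(\Gamma_r)}
 \quad\text{and}\quad
 \E\frac{\mathbf 1_{U_{r-1}\setminus U_r}}{w(\Gamma_r)}
 \qquad\text{is at most}\qquad
 \E\frac{\mathbf 1_{U_{r-1}}}{w(\Gamma_{r-1})},
\]
and by induction all three are at most $1$. On $U_{r-1}\setminus U_r$ we have
$\Gamma_b=\Gamma_r$ and $\ip{w}{X^2}\le B_k^2/w(\Gamma_r)$. On $U_b$ we have $X=0$. Summing over
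$r=1,\dots,b$ completes (c).
\end{proof}

We next show that, if the kernel is constant during the block, $X$ estimates the $k$-th piece of
the value. Its bias is downward for every policy and negligible on average.

\begin{lemma}\label{lem:bias}
Suppose that all episodes of a block of scale $k$ use the same kernel $P$. Let $\bar\ell$ be the
average of the loss functions of its evaluation episodes, and let
$G(\pi)=\sum_s\mu_k^{P,\pi}(s)\bar\ell(s,\pi(s))$. Then
\[
 \E X(\pi)\le G(\pi)\quad\text{for all }\pi,
 \qquad\text{and}\qquad
 \E\ip{w}{X}\ge\ip{w}{G}-\frac{7H}{T}.
\]
\end{lemma}

\begin{proof}
Draw ideal lists for $P$ in advance, independently of the anchor, and let the $j$-th visit to $x$
during preparation move to the $j$-th entry for $x$. Generate the evaluation episodes with
separate randomness. This does not change the law of the block. The quantities $y^\pi$ and
$d^\pi$ are now defined for every $\pi$. If $N(x)$ is the number of preparation visits to $x$,
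then $\pi$ is served at the end exactly when $N(s,\pi(s))\ge d^\pi(s)$ for all $s$. The variable
\[
 Y^\star(\pi)=\sum_sy^\pi(s)\,\bar\ell(s,\pi(s))\in[0,H]
\]
is independent of the anchor and has mean $G(\pi)$.

\emph{The loss estimates.}
Given the anchor, the lists and the preparation, the evaluation trajectories are i.i.d. Each
visits $x$ with probability $o(x)=M_k^{-1}\sum_tq^{P,\pi_t}(x)$, where the sum runs over the
preparation episodes. Given their number, the episodes that visit $x$ form a uniformly random
subset of the evaluation episodes. So the conditional mean of $\hat\ell(x)$ is
\begin{equation}\label{eq:geo}
 \bar\ell(x)\bigl(1-(1-o(x))^{M_k}\bigr)\le\bar\ell(x).
\end{equation}
With Lemma~\ref{lem:anchor}(b), this gives $\E X(\pi)\le\E Y^\star(\pi)=G(\pi)$.

Since $1+q\le\exp(q)$, iterated conditioning over the preparation episodes gives
$\E\bigl[2^{N(x)}\exp(-M_ko(x))\bigr]\le1$. Consequently,
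\begin{equation}\label{eq:miss}
 \E\bigl[\ind{N(x)\ge b}\,(1-o(x))^{M_k}\bigr]\le2^{-b}.
\end{equation}

\emph{The anchor is almost always served.}
Condition on the record at the start of stage $r$, and let
$\bar q(x)=\sum_\pi w(\pi\,|\,\Gamma_{r-1})q^{P,\pi}(x)$. Consider three events.
\begin{enumerate}
 \item[(i)] $q^{P,\anc}(x)\le2SA\,\bar q(x)$ for all $x$. By \eqref{eq:post}, the conditional
 mean of $\sum_x q^{P,\anc}(x)/\bar q(x)$ is at most $SA$, with the convention $0/0=0$. So (i)
 fails with conditional probability at most $1/2$.
 \item[(ii)] Every $x$ with $m_k\bar q(x)\ge4b$ is visited at least $m_k\bar q(x)/4$ times in
 stage $r$. By the Chernoff bound, (ii) fails with probability at most
 $SA\exp(-9b/8)\le SA2^{-b}$.
 \item[(iii)] $d^{\anc}(s)\le11n_kq^{P,\anc}(s)$ for all $s$. By Lemma~\ref{lem:sim}(d), (iii)
 fails with unconditional probability at most $S2^{-b}$.
\end{enumerate}
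Suppose that all three hold. If $d^{\anc}(s)>0$ and $x=(s,\anc(s))$, then
\[
 m_k\bar q(x)\ge44n_kq^{P,\anc}(s)\ge4d^{\anc}(s)\ge4b,
\]
so stage $r$ visits $x$ at least $d^{\anc}(s)$ times. The anchor is therefore served. The event
$U_{r-1}$ from the previous proof is determined by the record at the start of stage $r$. It
follows that $\Prob[U_r]\le\frac12\Prob[U_{r-1}]+2SA2^{-b}$, and hence
$\Prob[U_b]\le5SA2^{-b}$.

\emph{The average bias.}
By Lemma~\ref{lem:anchor}(b), $\ip{w}{G}-\E\ip{w}{X}=\E[Y^\star(\anc)-Y(\anc)]$. The event $U_b$
contributes at most $5HSA2^{-b}$ to this difference. The event $\sum_sy^{\anc}(s)>B_k$
contributes at most $H2^{-b}$, by Lemma~\ref{lem:sim}(c). Outside these events, $y^{\anc}(s)>0$
implies $N(s,\anc(s))\ge b$. As $y^{\anc}(s)\le1$, \eqref{eq:geo} and \eqref{eq:miss} bound the
remaining contribution by $SA2^{-b}$. The total is at most $7HSA2^{-b}\le7H/T$.
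\end{proof}

\paragraph{The schedule.}
In each episode $\tau$, independently of everything else, the learner makes at most one
\emph{proposal}: it proposes scale $k$ with probability $\rho_k$. This proposal \emph{spans} the
episodes $\tau,\dots,\tau+2M_k-1$. An episode is \emph{free} if no proposal from an earlier
episode spans it, whether or not that proposal was executed. A proposal is executed as a block if
and only if it is made in a free episode, so blocks never overlap. The probability that episode
$t$ is free is a known number:
\begin{equation}\label{eq:free}
 a_t=\prod_{\tau=1}^{t-1}\Bigl(1-\sum_{k:\,2M_k>t-\tau}\rho_k\Bigr)
 \ \ge\ 1-\sum_k2M_k\rho_k\ \ge\ \frac12 .
\end{equation}
Algorithm~\ref{alg:main} passes the outputs of the blocks to exponential weights. We write $w_t$
for the weights in force during episode $t$. They stay fixed throughout a block.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
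\begin{algorithmic}[1]
\STATE \textbf{Input:} layers of $\cS$, actions $\cA$, number of episodes $T$, learning rate $\eta$.
\STATE Draw the proposals for episodes $1,\dots,T$. Let $w$ be uniform on $\Pi$, and let $t\gets1$.
\WHILE{$t\le T$}
 \IF{episode $t$ is free and carries a proposal of some scale $k$}
  \STATE Run a block of scale $k$ with distribution $w$, stopping if episode $T$ is passed.
  \STATE $g\gets X/(a_t\rho_k)$, with $X$ from \eqref{eq:X} and $a_t$ from \eqref{eq:free}.
  \STATE $w(\pi)\gets w(\pi)\exp(-\eta g(\pi))$ for all $\pi$, and normalize $w$.
  \STATE $t\gets t+2M_k$.
 \ELSE
  \STATE Play $\pi_t\sim w$ and set $t\gets t+1$.
 \ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run \alg with $\eta=\frac{1}{27bH}\sqrt{\frac{S\ln A}{M_0T}}$. For all $L,C\ge0$ and every
$(L,C)$-switching environment,
\[
 R_T\le 507\,b^2H\sqrt{S^3AT\ln A}+2640\,b^3HS^2A\,(1+L+C),
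\]
where $b=\lceil\log_2(SAT)\rceil$.
\end{theorem}

The algorithm does not depend on the reference kernels, so we may choose them to suit the
environment.

\begin{corollary}\label{cor:drift}
If $\sum_{t=2}^T\dist(P_t,P_{t-1})\le V$, then the same algorithm satisfies
\[
 R_T=\tO\Bigl(H\sqrt{S^3AT}+HS^2A\bigl(1+\sqrt{VT}\bigr)\Bigr).
\]
\end{corollary}

\begin{proof}
The case $V=0$ is immediate. Otherwise, cut the episodes into intervals of length
$n=\lceil\sqrt{T/V}\,\rceil$, and let $\bar P_t$ be the first kernel of the interval containing
$t$. This gives $L\le T/n\le\sqrt{VT}$ and $C\le(n-1)V\le\sqrt{VT}$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:main}}

We begin with a lemma on the motion of the weights. Whether an episode is free is correlated with
the current weights, and we need this correlation to be small. Define
\[
 \bar w_t=\E w_t,\qquad u_t=\E[w_t\mid t\text{ is free}],\qquad\gamma=112\eta H .
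\]

\begin{lemma}\label{lem:move}
We have $\|\bar w_{t+1}-\bar w_t\|_1\le\gamma/2$ for $t<T$, and
$\|u_t-\bar w_t\|_1\le b\gamma M_0$ for $t\le T$.
\end{lemma}

\begin{proof}
Consider an update from $w$ to $w^+$ after a block of scale $k$. Since $g\ge0$, we have
$w^+(\pi)\ge w(\pi)(1-\eta g(\pi))$. Lemma~\ref{lem:anchor}(c) and \eqref{eq:free} then give
\begin{equation}\label{eq:step}
 \|w^+-w\|_1\le2\eta\ip{w}{g}\le4\eta B_k/\rho_k=\gamma\cdot2M_k .
\end{equation}
So a block moves the weights by at most $\gamma$ times its length. A block of scale $k$ ends at a
given episode with probability at most $\rho_k$. As $\sum_k2M_k\rho_k\le1/2$, the first claim
follows.

For the second claim, we construct a second run of the algorithm. For each episode before $t$
whose proposal spans $t$, redraw the proposal conditionally on its being absent or not spanning
$t$. Keep all other proposals. Since proposals are independent, the second run has the law of the
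first run conditioned on $t$ being free. Its weights $w'_t$ therefore have mean $u_t$.

If nothing is redrawn, let the two runs coincide. Otherwise, let $\tau$ be the earliest episode
whose proposal is redrawn. Use the same randomness in both runs for all blocks that start before
$\tau$. None of these blocks spans $t$, and the weights of the two runs agree after the last of
them. In either run, the remaining blocks that end before $t$ have total length at most $t-\tau$.
By \eqref{eq:step}, $\|w_t-w'_t\|_1\le2\gamma(t-\tau)$.

If the original proposal at $\tau$ has scale $k$, then $t-\tau<2M_k$. The probability that some
earlier proposal of scale $k$ spans $t$ is at most $2M_k\rho_k$. Hence
\[
 \|u_t-\bar w_t\|_1\le\sum_{k=0}^{b-1}2M_k\rho_k\cdot4\gamma M_k=b\gamma M_0 .\qedhere
\]
\end{proof}

Fix reference kernels as in the definition of an $(L,C)$-switching environment, and set
$\bar P_0=\bar P_1$. For $t>T$, put $\ell_t=0$ and $P_t=\bar P_t=\bar P_T$. We let an unfinished
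last block run to its end on these extra episodes, which does not affect the regret. Define
\[
 D_{t,k}(\pi)=\sum_s\mu_k^{\bar P_t,\pi}(s)\,\ell_t(s,\pi(s)),
 \qquad
 G_{\tau,k}=\frac1{M_k}\sum_{t=\tau+M_k}^{\tau+2M_k-1}D_{t,k}.
\]
Write $c_t=\dist(P_t,\bar P_t)$. The values of a policy under $P_t$ and $\bar P_t$ differ by at
most $Hc_t$. Parts (a) and (b) of Lemma~\ref{lem:sim} thus imply
\begin{equation}\label{eq:D}
 0\le D_{t,k}\le2H2^{-k},\qquad
 J_t-Hc_t-\frac HT\le\sum_kD_{t,k}\le J_t+Hc_t .
\end{equation}

We first extend Lemma~\ref{lem:bias} to changing kernels. Let
\[
 \Delta_{\tau,k}=\sum_{t=\tau}^{\tau+2M_k-1}\bigl(c_t+\ind{\bar P_t\ne\bar P_{t-1}}\bigr).
\]
We claim that a block of scale $k$ started at $\tau$ with any fixed distribution $w$ satisfies
\begin{equation}\label{eq:robust}
 \E X(\pi)\le G_{\tau,k}(\pi)+B_k\Delta_{\tau,k},\qquad
 \E\ip{w}{X}\ge\ip{w}{G_{\tau,k}}-B_k\Delta_{\tau,k}-\frac{7H}{T}.
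\end{equation}
If $\Delta_{\tau,k}\ge1$, this holds because $\E X(\pi)$ and $G_{\tau,k}(\pi)$ both lie in
$[0,B_k]$. Otherwise the reference kernel is constant during the block. Fix the anchor to be
$\pi$, and couple the block with one that uses the reference kernel and the same losses. The two
records differ with probability at most $\Delta_{\tau,k}$. By Lemma~\ref{lem:anchor}(b) and
$0\le Y\le B_k$, the two values of $\E X(\pi)$ differ by at most $B_k\Delta_{\tau,k}$.
Lemma~\ref{lem:bias} now gives \eqref{eq:robust}.

Each episode appears in at most $2M_k$ of the sums $\Delta_{\tau,k}$ of scale $k$, and
$2M_kB_k=14HM_0$ for every $k$. Summing over $\tau\le T$ and all scales, we get
\begin{equation}\label{eq:err}
 \sum_{\tau,k}B_k\Delta_{\tau,k}\le\mathcal E:=14bHM_0(L+C).
\end{equation}
This is the step that makes the price of the changes additive.

Let $\pi^\star$ be a best policy in hindsight. The standard inequality for exponential weights
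with nonnegative losses \citep{auer2002} holds on every run:
\begin{equation}\label{eq:hedge}
 \sum_{\text{blocks}}\ip{w}{g}\le\sum_{\text{blocks}}g(\pi^\star)+\frac{S\ln A}{\eta}
 +\frac\eta2\sum_{\text{blocks}}\ip{w}{g^2},
\end{equation}
where $w$ is the distribution used by the block. It follows by summing
$\ln\ip{w}{\exp(-\eta g)}\le-\eta\ip{w}{g}+\frac{\eta^2}{2}\ip{w}{g^2}$ over the blocks, since
the left-hand sides add up to at least $-\ln|\Pi|-\eta\sum g(\pi^\star)$.

We take the expectation of each sum in \eqref{eq:hedge}. A block of scale $k$ starts at $\tau$
with probability $a_\tau\rho_k$, which cancels the denominator of $g$. Given that this block
starts, $w_\tau$ has mean $u_\tau$.

For the comparator, \eqref{eq:robust}, \eqref{eq:err}, the inequality
$\sum_\tau G_{\tau,k}\le\sum_{t\le T}D_{t,k}$ and \eqref{eq:D} give
\begin{equation}\label{eq:comp}
 \E\sum_{\text{blocks}}g(\pi^\star)\le\sum_{t=1}^TJ_t(\pi^\star)+HC+\mathcal E .
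\end{equation}
For the second-order term, Lemma~\ref{lem:anchor}(c) and \eqref{eq:free} give
\begin{equation}\label{eq:second}
 \E\sum_{\text{blocks}}\ip{w}{g^2}\le\sum_{\tau,k}\frac{bB_k^2}{a_\tau\rho_k}
 \le784\,b^2H^2M_0T .
\end{equation}
For the left-hand side, \eqref{eq:robust} and \eqref{eq:err} give
\begin{equation}\label{eq:left}
 \E\sum_{\text{blocks}}\ip{w}{g}\ge\sum_{\tau,k}\ip{u_\tau}{G_{\tau,k}}-\mathcal E-7bH .
\end{equation}

It remains to compare the last sum with the loss of the learner. By Lemma~\ref{lem:anchor}(a),
applied conditionally on the proposals and on the history before each block,
\[
 \E J_t(\pi_t)=\ip{\bar w_t}{J_t}\qquad\text{for all }t\le T.
\]
If $\tau\le t<\tau+2M_k$ and $t\le T$, Lemma~\ref{lem:move} gives
$\|u_\tau-\bar w_t\|_1\le b\gamma M_0+\gamma M_k$. Both vectors are probability distributions and
$0\le D_{t,k}\le2H2^{-k}$, so
\[
 \ip{u_\tau}{D_{t,k}}\ge\ip{\bar w_t}{D_{t,k}}-\gamma HM_0\,(b2^{-k}+1).
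\]
Summed over the scales, the error terms are at most $3b\gamma HM_0=336\,b\eta H^2M_0$. Every
episode $t$ with $2M_k\le t\le T$ appears in exactly $M_k$ of the averages $G_{\tau,k}$. The
earlier episodes contribute at most $2M_k\cdot2H2^{-k}=4HM_0$ to
$\sum_t\ip{\bar w_t}{D_{t,k}}$. Using \eqref{eq:D} again, we conclude that
\begin{equation}\label{eq:learner}
 \sum_{\tau,k}\ip{u_\tau}{G_{\tau,k}}\ge\E\sum_{t=1}^TJ_t(\pi_t)
 -HC-H-4bHM_0-336\,b\eta H^2M_0T .
\end{equation}
Combining \eqref{eq:hedge}--\eqref{eq:learner} yields
\begin{align*}
 R_T&\le\frac{S\ln A}{\eta}+728\,b^2\eta H^2M_0T+2\mathcal E+2HC+H+7bH+4bHM_0\\
 &\le54\,bH\sqrt{M_0ST\ln A}+30\,bHM_0(1+L+C).
\end{align*}
Substituting $M_0=88S^2Ab^2$ proves the theorem.\qed

\section{LOWER BOUNDS}

Regret of order $\sqrt T$ is unavoidable already for a single state \citep{auer2002}. In this
section we show that the term $L$ is also needed, and that the rate $\sqrt T+L$ is
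computationally hard to reach.

\subsection{THE COST OF A CHANGE}

The following is the hidden combination lock that underlies the exponential lower bounds of
\citet{kwon2021}, \citet{tian2021} and \citet{liu2022}. We include its proof for completeness.

\begin{proposition}\label{prop:lock}
Let $H\ge2$, $S=2H-1$, $A=2$ and $1\le L\le\min\{T,2^{H-2}\}$. For every algorithm there is an
$(L,0)$-switching environment with $R_T\ge L/2$.
\end{proposition}

\begin{proof}
Every layer after the first has two states. Draw $\theta\in\{0,1\}^{H-1}$ uniformly. In each of
the first $L$ episodes, independently mark a uniformly random state of each such layer as good
and the other as bad. The state $s_1$ is good. Action $\theta_h$ in the good state of layer $h$
leads to the next good state, and every other pair leads to the next bad state. The loss is $1$
in the bad state of layer $H$ and $0$ elsewhere. After episode $L$, keep the kernel fixed and set
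all losses to zero.

The policy that plays $\theta_h$ in layer $h$ has no loss. The states seen in the first $L$
episodes are uniform and independent of $\theta$, so the learner finds out only whether its
action sequence equals $\theta$. It guesses $\theta$ within $L$ episodes with probability at most
$L2^{-(H-1)}\le1/2$, and otherwise loses $L$.
\end{proof}

Here $H$ and $S$ need only be logarithmic in $L$. Taking $T=L$ shows that no bound of the form
$\mathrm{poly}(S,A,H)\,(\sqrt T+L^{1-\delta})$ with $\delta>0$ is possible.

\subsection{THE COST OF POLYNOMIAL TIME}

In the decision version of \emph{learning parity with noise} (LPN), one can draw independent
examples $(z,y)$ with $z$ uniform in $\{0,1\}^d$. In the planted case, $y$ equals
$\theta\cdot z \bmod 2$ for an unknown $\theta$, flipped with probability $1/4$. In the null
case, $y$ is an independent uniform bit. It is a standard conjecture that no algorithm
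distinguishes the two cases in time polynomial in $d$ (see \citealp{blum2003} for a
subexponential algorithm). Parities were encoded in changing kernels by \citet{abbasi2013}. We
repeat each example for many episodes and add noise to hide its label.

\begin{proposition}\label{prop:lpn}
Let $c,\delta>0$ be constants. Suppose that an algorithm runs in time polynomial in $S$ and $T$
and satisfies $R_T\le S^cT^{3/4-\delta}$ in every $(\sqrt T,0)$-switching environment with $A=2$
and $S\ge3$. Then LPN can be decided in randomized polynomial time.
\end{proposition}

\begin{proof}
Let $H=d+1$. The states of each layer after the first are the two bits, and $s_1$ is the bit $0$,
so $S=2d+1$. Choose a power of four $n$, polynomial in $d$, with $n^{2\delta}\ge128S^c$. Set
$T=n^2$ and $\varepsilon=1/(16\sqrt n)$.

Divide the episodes into $n$ phases of length $n$, and use a fresh example $(z,y)$ in each phase.
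In layer $h\le d$, action $a\in\{0,1\}$ takes the bit $\sigma$ to $\sigma\oplus az_h$. Only the
last layer has losses. There, the loss of $\sigma$ in episode $t$ is
$\ind{\sigma\ne y\oplus\xi_t}$, where the $\xi_t$ are independent Bernoulli variables with mean
$1/2-\varepsilon$. This environment is fixed before the interaction and has fewer than $\sqrt T$
changes.

In the planted case, the policy that plays $\theta_h$ in layer $h$ has expected loss
$1/2-\varepsilon/2$ per episode. Since $S^cT^{-1/4-\delta}\le\varepsilon/8$, the expected average
loss of the algorithm is at most $1/2-3\varepsilon/8$.

In the null case, the final bit of the algorithm depends on the current label $y$ only through
fewer than $n$ earlier values $y\oplus\xi_t$. Each of these has Kullback--Leibler divergence at
most $32\varepsilon^2$ between the cases $y=0$ and $y=1$. By Pinsker's inequality, their joint
laws are within total variation $\sqrt{16n\varepsilon^2}=1/4$. The final bit thus equals $y$ with
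probability at most $5/8$, and the expected average loss is at least $1/2-\varepsilon/4$.

Averaging the loss over $\mathcal O(\varepsilon^{-2})$ independent runs distinguishes the two
cases.
\end{proof}

On the environments of Proposition~\ref{prop:lpn}, Theorem~\ref{thm:main} gives regret of order
$\sqrt T$, up to logarithms and polynomial factors in $S$. Under the LPN conjecture, bounded and
unbounded computation therefore lead to different exponents of $T$.

\section{CONCLUSION \& FUTURE WORK}

We determined how the regret in adversarial MDPs with bandit feedback depends on the number $L$
of changes in the transition kernel. Up to logarithms and polynomial factors in the size of the
MDP, the rate is $\sqrt T+L$. One algorithm attains it without knowing the number or the times of
the changes, and also tolerates corrupted transitions at an additive price.

Our polynomial factors are not tight. For a fixed kernel, the leading term of
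Theorem~\ref{thm:main} exceeds the optimal $H\sqrt{SAT}$ by a factor of $S$, and we do not know
the exact cost of one change. We also do not know whether the rate $\sqrt{VT}$ in
Corollary~\ref{cor:drift} is optimal. Proposition~\ref{prop:lock} only forces regret of order
$V/H$. The obstacle to an additive bound is that a small change in total variation can be a large
relative change in the probability of a rare state.

Finally, our analysis requires an oblivious adversary. An adversary that watches a block can see
which group of policies is being explored and react to it, so that the marginal law in
Lemma~\ref{lem:anchor}(a) no longer determines the loss. Whether the price of a change remains
additive against such an adversary is open.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2013)]{abbasi2013}
Abbasi-Yadkori, Y., Bartlett, P.~L., Kanade, V., Seldin, Y., and Szepesv\'ari, Cs. (2013).
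Online learning in Markov decision processes with adversarially chosen transition probability
distributions. In \emph{Neural Information Processing Systems}.

\bibitem[Auer et~al.(2002)]{auer2002}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002).
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Blum et~al.(2003)]{blum2003}
Blum, A., Kalai, A., and Wasserman, H. (2003).
Noise-tolerant learning, the parity problem, and the statistical query model.
\emph{Journal of the ACM}, 50(4):506--519.

\bibitem[Esposito et~al.(2022)]{esposito2022}
Esposito, E., Fusco, F., van~der Hoeven, D., and Cesa-Bianchi, N. (2022).
Learning on the edge: Online learning with stochastic feedback graphs.
In \emph{Neural Information Processing Systems}.

\bibitem[Even-Dar et~al.(2009)]{evendar2009}
Even-Dar, E., Kakade, S.~M., and Mansour, Y. (2009).
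Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3):726--736.

\bibitem[Jin et~al.(2020)]{jin2020}
Jin, C., Jin, T., Luo, H., Sra, S., and Yu, T. (2020).
Learning adversarial Markov decision processes with bandit feedback and unknown transition.
In \emph{International Conference on Machine Learning}.

\bibitem[Jin et~al.(2023)]{jin2023}
Jin, T., Liu, J., Rouyer, C., Chang, W., Wei, C.-Y., and Luo, H. (2023).
No-regret online reinforcement learning with adversarial losses and transitions.
In \emph{Neural Information Processing Systems}.

\bibitem[Kearns and Singh(2002)]{kearns2002}
Kearns, M. and Singh, S. (2002).
Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232.

\bibitem[Koc\'ak et~al.(2016)]{kocak2016}
Koc\'ak, T., Neu, G., and Valko, M. (2016).
Online learning with Erd\H{o}s--R\'enyi side-observation graphs.
In \emph{Uncertainty in Artificial Intelligence}.

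\bibitem[Kulkarni et~al.(2026)]{kulkarni2026}
Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. (2026).
Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$
dependencies in tabular and linear AMDPs. arXiv:2611.17214.

\bibitem[Kwon et~al.(2021)]{kwon2021}
Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2021).
RL for latent MDPs: Regret guarantees and a lower bound.
In \emph{Neural Information Processing Systems}.

\bibitem[Lawler et~al.(1992)]{lawler1992}
Lawler, G.~F., Bramson, M., and Griffeath, D. (1992).
Internal diffusion limited aggregation. \emph{Annals of Probability}, 20(4):2117--2140.

\bibitem[Li and Tsuchiya(2026)]{li2026}
Li, M. and Tsuchiya, T. (2026).
Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.

\bibitem[Liu et~al.(2022)]{liu2022}
Liu, Q., Wang, Y., and Jin, C. (2022).
Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits.
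In \emph{International Conference on Machine Learning}.

\bibitem[Mandel et~al.(2016)]{mandel2016}
Mandel, T., Liu, Y.-E., Brunskill, E., and Popovi\'c, Z. (2016).
Offline evaluation of online reinforcement learning algorithms.
In \emph{AAAI Conference on Artificial Intelligence}.

\bibitem[Neu and Bart\'ok(2013)]{neu2013}
Neu, G. and Bart\'ok, G. (2013).
An efficient algorithm for learning with semi-bandit feedback.
In \emph{Algorithmic Learning Theory}.

\bibitem[Rhee and Glynn(2015)]{rhee2015}
Rhee, C.-H. and Glynn, P.~W. (2015).
Unbiased estimation with square root convergence for SDE models.
\emph{Operations Research}, 63(5):1026--1043.

\bibitem[Schlisselberg et~al.(2026)]{schlisselberg2026}
Schlisselberg, O., Lancewicki, T., and Mansour, Y. (2026).
Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.

\bibitem[Tian et~al.(2021)]{tian2021}
Tian, Y., Wang, Y., Yu, T., and Sra, S. (2021).
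Online learning in unknown Markov games. In \emph{International Conference on Machine Learning}.

\bibitem[Wei and Luo(2021)]{wei2021}
Wei, C.-Y. and Luo, H. (2021).
Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach.
In \emph{Conference on Learning Theory}.

\bibitem[Zhang(2026)]{zhang2026}
Zhang, M. (2026).
B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit
feedback. arXiv:2611.38473.

\bibitem[Zimin and Neu(2013)]{zimin2013}
Zimin, A. and Neu, G. (2013).
Online learning in episodic Markovian decision processes by relative entropy policy search.
In \emph{Neural Information Processing Systems}.

\end{thebibliography}
\end{document}
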